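# Exact sure screening boundaries for Bregman divergence estimation with infinite-variance responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo and Chai ([22]) proved that componentwise minimum Bregman divergence (BD) estimation has the sure screening property when the covariates are bounded and the response has an exponential tail. We replace the tail condition by a finite mean, and determine how weak the marginal covariances may be. The answer is given by two explicit functionals of the response distribution. One governs sure screening under an eigenvalue condition, and the other governs exact selection under arbitrary dependence. For every response distribution with finite mean and infinite variance, both are minimax boundaries for sparse models, including their leading constants. BD screening with a few winsorized responses succeeds at $1+\epsilon$ times the boundary, without knowing the distribution. At $1-\epsilon$ times the boundary every procedure fails in the worst case, even if the distribution is known. For Pareto-type tails no winsorization is needed, and the two boundaries have different closed forms.

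**MSC 2010 subject classifications:** Primary 62F35; secondary 62C20, 62F12.

**Keywords and phrases:** Bregman divergence, heavy tails, minimax boundary, NP-dimensionality, sure screening.

## 1. Introduction

Regression problems in genomics, insurance, finance and network monitoring often have far more candidate covariates than observations. The dimension $p_n$ may be non-polynomial (NP) in the sample size $n$, with $\log p_n$ growing like a power of $n$. A common first step is to rank the covariates by a marginal statistic and keep a short list. The responses in these fields, such as claim sizes and traffic counts, can be so heavy-tailed that a finite variance is doubtful.

Marginal screening was introduced for linear models in [7] and extended to generalized linear models in [8]. [22] allowed a smooth convex Bregman divergence (BD) as the loss, with no parametric model for the regression function. Suppose that the covariates are bounded, that the response has an exponential tail, and that each relevant covariate has absolute covariance at least $\mathcal A_n$ with the response. Their Theorem 3 and Corollary 1 then permit $\log p_n=o(n\mathcal A_n^2)$. [11] treated a wider class of convex losses, with bounded, sub-Gaussian or sub-exponential scores. Robust procedures such as those in [15] and [10] change the marginal utility. [12] tests for marginal effects when both response and covariates are heavy-tailed, with $p_n$ polynomial in $n$. Sharp selection thresholds are known in sequence models ([3]; [9]).

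More is known about estimation with heavy tails. Under a moment of order $r\in(1,2]$, the optimal rate has exponent $1-1/r$ for means ([2]; [6]), and the same exponent appears in sparse linear regression ([20]). [5] characterized the error of mean estimation for each integrable distribution, up to constant factors. To our knowledge, no exact screening boundary has been found for a response with infinite variance.

This paper finds the boundaries for all such responses that have a mean. Let the standardized covariates be bounded by $M$, and let $\mathcal B_n$ be the largest absolute covariance of an irrelevant covariate with the response. Section 2.3 defines two functionals $\Omega_1\le\Omega_2$ of the response distribution. In the usual sparse NP-dimensional setting, we show that

$$
\mathcal A_n=M\,\Omega_1(\log p_n/n)\qquad\text{and}\qquad \mathcal A_n=\mathcal B_n+M\,\Omega_2(\log p_n/n)
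$$

are the exact minimax boundaries for sure screening and for exact selection, respectively. We also extend the non-asymptotic bounds of [22] to responses with only a first moment. In particular, their unmodified estimator keeps the full range $\log p_n=o(n\mathcal A_n^2)$ under a finite variance alone.

Section 2 sets up the model and the two functionals. Section 3 gives the screening guarantees and compares them with [22]. Section 4 gives the matching lower bounds and the Pareto case. Conditions and proofs are in the Appendix.

## 2. Regression model, Bregman divergence and noise levels

### 2.1. The framework

Let $(\boldsymbol X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,Y)$, where $\boldsymbol X=(X_1,\dots,X_{p_n})^T$. As in [22], $|X_j|\le M$, $E(X_j)=0$ and $E(X_j^2)=1$. Put $\Sigma=\mathrm{var}(\boldsymbol X)$, $\mu_Y=E(Y)$ and $W=Y-\mu_Y$.

The relevant set $\mathcal M_n$ is the smallest set of indices such that $m(\boldsymbol X)=E(Y\mid\boldsymbol X)$ is almost surely a function of the corresponding covariates. Write $s_n=|\mathcal M_n|\ge1$ and

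$$
\mathcal A_n=\min_{j\in\mathcal M_n}|\mathrm{cov}(Y,X_j)|,\qquad \mathcal B_n=\max_{j\notin\mathcal M_n}|\mathrm{cov}(Y,X_j)|.
$$

These quantities need only $E|Y|<\infty$, which is already required to define $m$.

### 2.2. Bregman divergence

A concave function $q$ on an open interval $\mathcal I$ generates the BD

$$
Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu);
$$

see [1]. Deviances, negative quasi-likelihoods and the exponential loss are examples ([23]). The term $-q(y)$ does not affect minimization in $\mu$. We drop it, so it need not be integrable.

For a link $F$, let $\mathrm q_1$ and $\mathrm q_2$ be the first two derivatives of $Q\{y,F^{-1}(\theta)\}$ in $\theta$. Then

$$
\mathrm q_1(y;\theta)=w(\theta)\{F^{-1}(\theta)-y\},\qquad w=-(q''/F')\circ F^{-1}. \tag{2.1}
$$

Both derivatives are affine in $y$. The link is *canonical* if $w$ is constant, as for least squares, logistic regression and the quasi-Poisson loss with log link.

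### 2.3. Two noise levels

Define

$$
G_1(\theta)=\log\cosh\theta,\qquad G_2(\theta)=\log\frac{\sinh\theta}{\theta}+\theta\coth\theta-1,
$$

with $G_2(0)=0$. For an integrable variable $U$, $t>0$ and $l=1,2$, let

$$
\Omega_l(t;U)=\inf_{\lambda>0}\frac{t+E\,G_l(\lambda U)}{\lambda},\qquad \Omega_l(t)=\Omega_l(t;W). \tag{2.2}
$$

Lemma 1 shows that $\Omega_1\le\Omega_2\le2\Omega_1$, that $\Omega_2(t)\to0$ as $t\to0$, and that $\Omega_2(t)\le\{2t\,\mathrm{var}(Y)\}^{1/2}$. If $E|W|^r=O(1)$ with $1<r\le2$, then $\Omega_l(t)=O(t^{1-1/r})$, because $G_1(\theta)\le|\theta|^r$.

Quantities of this kind, specified up to constant factors, describe Rademacher sums in [18] and mean estimation in [5]. The function $\exp\{G_2(\theta)\}$ is Specht's ratio ([19]) at $e^{2\theta}$. The particular functions $G_1$ and $G_2$ are what make our constants exact.

## 3. Screening via componentwise minimum-BD estimation

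For an integer $0\le k<n$, let $\widehat\tau$ be the $(k+1)$th largest of $|Y_1|,\dots,|Y_n|$, and set $\widetilde Y_i=\max\{-\widehat\tau,\min(Y_i,\widehat\tau)\}$. Winsorizing at a sample quantile is a classical device; see [16] for its modern theory. Define

$$
(\widehat\alpha_j,\widehat\beta_j)=\arg\min_{\alpha,\beta}L_j(\alpha,\beta),\qquad L_j(\alpha,\beta)=\frac1n\sum_{i=1}^nQ\{\widetilde Y_i,F^{-1}(\alpha+X_{ij}\beta)\}, \tag{3.1}
$$

with $|\widehat\beta_j|=\infty$ if there is no minimizer. For $k=0$ no response is changed, and (3.1) is the estimator of [22]. The population version $(\alpha_j,\beta_j)$ minimizes $E[Q\{Y,F^{-1}(\alpha+X_j\beta)\}]$, with the original response.

### 3.1. Uniform convergence under a first moment

Let $W_i=Y_i-\mu_Y$ and

$$
R_n(a)=\sup_{f}\mathrm P\Big\{\Big|\frac1n\sum_{i=1}^nf(W_i)-Ef(W)\Big|>a\Big\},
$$

where the supremum is over measurable $f$ with $|f(z)|\le|z|$. Lemma 1 gives $R_n(a)\le5\Omega_1(1/n)/a$.

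**Theorem 1.** *Assume Conditions A1–A5 in the Appendix. There are constants $c,C>0$ with the following properties.*

(i) *If $k=0$, $x\ge1$ and $\Omega_1(x/n)\le a\le c$, then*

$$
\mathrm P\Big(\max_{j\le p_n}|\widehat\beta_j-\beta_j|\ge Ca\Big)\le Cp_ne^{-cx}+R_n(a).
$$

(ii) *If $k\ge1$ and $\Omega_1(k/n)\le a\le c$, then the same probability is at most $Cp_ne^{-ck}$.*

The term $R_n(a)$ is not multiplied by $p_n$. All marginal regressions share one response, so its large values are paid for only once. This effect is familiar for multiplier processes ([17]).

**Corollary 1.** *Let $a$ and $x$ be as in Theorem 1. When $k\ge1$, put $x=k$ and replace $R_n(a)$ by $0$. There are constants $c_1,C_1>0$ such that, if $\mathcal A_n\ge C_1a$, the set $\widehat{\mathcal M}=\{j:|\widehat\beta_j|\ge c_1\mathcal A_n/2\}$ satisfies*

(i) $\mathrm P(\mathcal M_n\subseteq\widehat{\mathcal M})\ge1-Cs_ne^{-cx}-R_n(a)$;

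(ii) $\mathrm P(\mathcal M_n=\widehat{\mathcal M})\ge1-Cp_ne^{-cx}-R_n(a)$, *provided that $\mathcal B_n\le\mathcal A_n/C_1$.*

For example, suppose that $E|W|^r=O(1)$ with $1<r\le2$, that $\mathcal A_n\to0$, and that $\mathcal B_n=o(\mathcal A_n)$. Then the unmodified estimator is selection consistent whenever $\log p_n=o(n\mathcal A_n^{r/(r-1)})$.

### 3.2. Sure screening property at the exact boundary

With a non-canonical link, the curvature of the marginal loss can vary across covariates and distort the ranking by a constant factor. A rescaling removes this effect. Let $\widehat\mu=n^{-1}\sum_i\widetilde Y_i$. Take weights $\pi_i\propto\mathrm q_2\{\widetilde Y_i;F(\widehat\mu)\}$ that sum to one, and put

$$
\widehat\sigma_j^2=\sum_i\pi_iX_{ij}^2-\Big(\sum_i\pi_iX_{ij}\Big)^2,\qquad T_j=\frac{\widehat\sigma_j^2\,|\widehat\beta_j|}{F'(\widehat\mu)}.
$$

Under the conditions below, these are well defined with probability tending to one. Let $\widehat{\mathcal M}(d)$ consist of the indices of the $d$ largest $T_j$.

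Let $t_n\to0$ with $nt_n\to\infty$. We require one of the following:

- **(K1)** $1+\log s_n=o(k)$ and $k=o(nt_n)$;
- **(K2)** $k=0$ and $\Omega_1\{(1+\log s_n)/n\}=o\{\Omega_1(t_n)\}$.

Condition (K1) does not involve the response distribution. Condition (K2) covers the unmodified estimator. It follows from $1+\log s_n=o(nt_n)$ when the variance is bounded or the tail is as in Corollary 2 below.

**Theorem 2.** *Assume Conditions A1–A4, $\log p_n=o(n)$, and (K1) or (K2). Fix $\epsilon\in(0,1)$.*

(i) *(Sure screening) Suppose that $\log(p_n/d_n)\le nt_n$ and $100\lambda_{\max}(\Sigma)/(\epsilon^2t_n)\le d_n\le p_n$. If*

$$
\mathcal A_n\ge(1+\epsilon)M\Omega_1(t_n),
$$

*then $\mathrm P\{\mathcal M_n\subseteq\widehat{\mathcal M}(d_n)\}\to1$.*

(ii) *(Exact selection) Suppose that $\log p_n\le nt_n$ and $\mathcal B_n\to0$. If*

$$
\mathcal A_n\ge(1+\epsilon)\{\mathcal B_n+M\Omega_2(t_n)\},
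$$

*then $\mathrm P\{\mathcal M_n=\widehat{\mathcal M}(s_n)\}\to1$.*

(iii) *For a canonical link, both statements also hold for ranking by $|\widehat\beta_j|$. For any link, they hold for that ranking if $1+\epsilon$ is replaced by a sufficiently large constant.*

Part (i) places no condition on $\mathcal B_n$, and part (ii) places none on $\Sigma$.

**Remark 1.** Consider the usual setting, in which $s_n\le n$, $\log p_n\asymp n^{a}$ and $\lambda_{\max}(\Sigma)=O(n^{a'})$ with $0\le a'<a<1$. All side conditions hold for

$$
t_n=\frac{\log p_n}{n},\qquad d_n=\Big\lfloor\frac n{\log n}\Big\rfloor,\qquad k=\big\lceil(\log n\,\log p_n)^{1/2}\big\rceil .
$$

Thus one ranking, tuned only by $n$ and $p_n$, serves every integrable response.

### 3.3. Comparison with BD screening under exponential tails

Under the exponential tail condition of [22], Bernstein's inequality gives $R_n(a)\le2e^{-cna^2}$ for $a\le1$. Taking $x\asymp na^2$ in Theorem 1(i) yields the bound $Cp_ne^{-cna^2}$. For bounded deviations this recovers their Theorem 3, without its extra factor $n$ and without its condition $a\sqrt n/\log n\to\infty$.

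Their Theorem 4 bounds the selected size by $O\{\lambda_{\max}(\Sigma)/\mathcal A_n^2\}$, using a parametric model with an $L_1$-bounded coefficient vector. For bounded variance, Theorem 2(i) with $t_n\asymp\mathcal A_n^2$ gives a list of this size without either assumption.

Finally, the constants in [22] depend on the divergence. The boundaries in Theorem 2(i) and (ii) are the same for every divergence and link satisfying the conditions.

## 4. Optimality of the two boundaries

### 4.1. Lower bounds for all procedures

Fix a non-degenerate distribution $\nu$ with finite mean, and fix $M>1$. For a class $\mathcal P$ of joint distributions, define

$$
\mathrm{Succ}_n(\mathcal P,d)=\sup_{\widehat S}\ \inf_{\mathrm P\in\mathcal P}\mathrm P(\mathcal M_n\subseteq\widehat S).
$$

The supremum is over all procedures with $|\widehat S|\le d$. They may be randomized and may use $\nu$. In each class below, $Y\sim\nu$ and Condition A1 holds.

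**Theorem 3.** *Let $t_n\to0$, $nt_n\to\infty$ and $\log(p_n/d_n)\ge\{1-o(1)\}nt_n$. Fix $\epsilon\in(0,1)$. Then $\mathrm{Succ}_n(\mathcal P,d_n)\to0$ in each of the following cases.*

(i) *$\nu$ has infinite variance, and $\mathcal P$ is defined by $s_n=1$, $\Sigma=\mathbf I$, $\mathcal B_n=0$ and $\mathcal A_n\ge(1-\epsilon)M\Omega_1(t_n)$.*

(ii) *$\nu$ has infinite variance, $0\le b_n\to0$, and $\mathcal P$ is defined by $s_n=2$, $\mathcal B_n=b_n$ and $\mathcal A_n\ge b_n+(1-\epsilon)M\Omega_2(t_n)$.*

(iii) *$\nu$ has finite variance, and $\mathcal P$ is defined by $s_n=1$, $\Sigma=\mathbf I$, $\mathcal B_n=0$ and $\mathcal A_n\ge(1-\epsilon)\Omega_2(t_n)$.*

Take $t_n=\log(p_n/d_n)/n$ in part (i), and take $t_n=\log p_n/n$ and $d_n=2$ in part (ii). It follows that both boundaries in Theorem 2 are exact for each $\nu$ with infinite variance. Under these covariance conditions, no rank-based, robust or joint procedure can improve them.

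**Remark 2.** The boundaries grow in proportion to $M$, although the covariates have unit variance. The boundedness assumption of [22] is therefore substantive here. For finite variance, part (iii) proves optimality only up to the factor $M$. We make no claim of exact constants when $\log s_n$ is comparable to $\log p_n$.

### 4.2. Pareto-type responses

**Corollary 2.** *Suppose that $Y$ has a fixed distribution with $\mathrm P(|Y|>y)\sim c_Yy^{-r}$, where $c_Y>0$ and $1<r<2$. As $t\to0$,*

$$
\Omega_l(t)\sim r(c_Y\Gamma_l)^{1/r}\Big(\frac t{r-1}\Big)^{1-1/r},
$$

*where, with $\zeta$ the Riemann zeta function,*

$$
\Gamma_1=(2^r-1)\frac{\pi^{1-r}\zeta(r)}{\sin(\pi r/2)},\qquad \Gamma_2=(r+1)\frac{\pi^{1-r}\zeta(r)}{\sin(\pi r/2)}.
$$

*In particular, (K2) holds for $k=0$ whenever $1+\log s_n=o(nt_n)$.*

For such tails and a canonical link, the original ranking of [22] therefore attains both boundaries. An example is quasi-Poisson screening of counts with infinite variance. In the setting of Remark 1, with $\mathcal B_n=0$, the critical dimensions are

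$$
\log p_n\sim(r-1)(c_Y\Gamma_l)^{-1/(r-1)}\Big(\frac{\mathcal A_n}{rM}\Big)^{r/(r-1)}n,\qquad l=1,2.
$$

They differ because $r+1>2^r-1$. At $r=3/2$, the value for sure screening is about $1.87$ times the value for exact selection.

## Appendix: Proofs of Main Results

**Notation.** We often omit the subscript $n$. The symbols $P_n$ and $P$ denote the sample average and the expectation. Positive constants $c,C$ may change from line to line. They depend only on the objects in the conditions below and on fixed parameters such as $\epsilon$.

**Conditions.**

- **A1.** $|X_j|\le M$, $E(X_j)=0$ and $E(X_j^2)=1$ for all $j$.
- **A2.** The distributions of $Y$, which may vary with $n$, are uniformly integrable. Also, $E|W|$ is bounded away from zero and $\mu_Y$ stays in a compact subset of $\mathcal I$.
- **A3.** These distributions are concentrated and tight on an interval $\mathcal Y$, and $\mathrm q_2>0$ on $\mathcal Y\times\mathbb R$.
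- **A4.** $q\in C^3(\mathcal I)$ with $q''<0$, and $F$ is a $C^2$ bijection from $\mathcal I$ to $\mathbb R$ with $F'>0$.
- **A5.** The minimizers $(\alpha_j,\beta_j)$ exist and lie in $[-B,B]^2$ for a constant $B$.

For a fixed distribution, tightness is automatic, and A2 says only that $Y$ is non-degenerate and has a mean in $\mathcal I$.

**The functions $G_l$.** Put

$$
g_1=G_1,\quad u_1=0,\qquad g_2(\theta)=\log\frac{\sinh\theta}\theta,\quad u_2(\theta)=\frac1\theta-\coth\theta,
$$

extended continuously at $0$. Then $|u_l|<1$, $0\le g_l(\theta)\le|\theta|$, and

$$
e^{g_l(\theta)}=\cosh\theta+u_l(\theta)\sinh\theta,\qquad G_l(\theta)=g_l(\theta)-\theta u_l(\theta). \tag{A.1}
$$

Differentiation in $u$ shows that

$$
G_2(\theta)=\max_{|u|\le1}\{\log(\cosh\theta+u\sinh\theta)-u\theta\},
$$

with maximizer $u_2(\theta)$. The expression in braces is the cumulant generating function of $\xi-u$, where $\xi\in\{-1,1\}$ has mean $u$. Hence both $G_l$ are even and convex, and $G_1(\theta)\le G_2(\theta)\le G_1(2\theta)$. Hoeffding's lemma ([13]) gives $G_l(\theta)\le\theta^2/2$.

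For $\theta>0$, $G_l'(\theta)$ increases to $l$, and $G_l'(\theta)\le G_l(2\theta)/\theta\le2\theta$. The even function

$$
D_l(\theta)=\theta G_l'(\theta)-G_l(\theta)
$$

is nondecreasing in $|\theta|$, is at most $2|\theta|$, and is asymptotic to $\theta^2/2$ at zero. Comparing derivatives gives $D_1\ge\tanh^2/2$.

**Lemma 1.** *Let $U$ be integrable.*

(i) *$\Omega_l(t;U)$ is nondecreasing in $t$, and $\Omega_l(Kt;U)\le K\Omega_l(t;U)$ for $K\ge1$. Also, $\Omega_1(t;U)\le\Omega_2(t;U)\le\min\{2\Omega_1(t;U),(2tEU^2)^{1/2}\}$.*

(ii) *If $|Z|\le1$ and $EZ^2\le t$, then $E(UZ)\le\Omega_1(t;U)$.*

(iii) *If $|f|\le|U|$, then $E|(P_n-P)f|\le5\Omega_1(1/n;U)$.*

(iv) *Under A2, $\Omega_1(t)\ge c\sqrt t$ for $t\le1$, and $\Omega_2(t)\to0$ uniformly in $n$ as $t\to0$.*

*Proof.* Part (i) follows from (2.2) and the bounds on $G_l$.

The convex conjugate of $G_1$ at $z\in[-1,1]$ is $\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)\le z^2$. Thus $\lambda UZ\le Z^2+G_1(\lambda U)$, which proves (ii).

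For (iii), split $f$ according to whether $\lambda|U|\le1$. Since $G_1(\theta)\ge0.4\min(\theta^2,|\theta|)$,

$$
\begin{aligned}
E|(P_n-P)f|&\le\{n^{-1}E(U^2;\lambda|U|\le1)\}^{1/2}+2E(|U|;\lambda|U|>1)\\
&\le\frac1\lambda\Big\{\frac1{2n}+2E\min(\lambda^2U^2,\lambda|U|)\Big\}\le\frac5\lambda\Big\{\frac1n+EG_1(\lambda U)\Big\}.
\end{aligned}
$$

For the first claim of (iv), apply (ii) with $Z=\sqrt t\,\mathrm{sign}(W)$. For the second, $G_2(\theta)\le\min(\theta^2/2,2|\theta|)$ gives $\Omega_2(t)\le K\sqrt{2t}+2E(|W|;|W|>K)$ for every $K$. □

The next lemma combines the convexity bound of [13] with a compensated exponential moment, in the spirit of [4]. The random terms on its right-hand sides do not involve $Z$.

**Lemma 2.** *Let $U$ be integrable, $|Z|\le1$ and $\lambda,x>0$. Each of the following holds with probability at least $1-2e^{-x}$:*

$$
|P_n(ZU)|\le\frac{x/n+|E\{Z\tanh(\lambda U)\}|+EG_1(\lambda U)}\lambda+\frac{(P_n-P)g_1(\lambda U)}\lambda, \tag{A.2}
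$$

$$
|(P_n-P)(ZU)|\le\frac{x/n+EG_2(\lambda U)}\lambda+\frac{(P_n-P)g_2(\lambda U)}\lambda. \tag{A.3}
$$

*Proof.* The inequality $e^{\theta z}\le\cosh\theta+z\sinh\theta$ for $|z|\le1$ gives

$$
\begin{aligned}
Ee^{\lambda UZ-g_1(\lambda U)}&\le1+E\{Z\tanh(\lambda U)\},\\
Ee^{\lambda UZ-g_2(\lambda U)}&\le1+E(G_2-g_2)(\lambda U)+\lambda E(ZU).
\end{aligned}
$$

Use $1+z\le e^z$, independence and Markov's inequality. Then repeat with $-Z$. □

We now turn to winsorization. For $k\ge1$, let $v=k/n$. Let $\tau(z)=\inf\{\tau\ge0:\mathrm P(|Y|>\tau)\le z\}$, and put

$$
\tau^-=\tau(2v),\qquad\tau^+=\tau(v/2),\qquad U_\tau=\max\{-\tau,\min(Y,\tau)\}-\mu_Y.
$$

Binomial Chernoff bounds give

$$
\mathrm P(\tau^-\le\widehat\tau\le\tau^+)\ge1-2e^{-k/6}. \tag{A.4}
$$

At most $k$ responses exceed $\widehat\tau$ in absolute value, so

$$
P_n|\widetilde Y-\mu_Y-U_\tau|\le v(\tau-\widehat\tau)\qquad\text{for }\tau\ge\widehat\tau. \tag{A.5}
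$$

**Lemma 3.** *Assume A2, and let $v$ be sufficiently small. For $\tau\in[\tau^-,\tau^+]$, write $U=U_\tau$ and $\rho=E|W-U|$. Then $|U|\le2\tau$ and*

$$
v\tau+(vEU^2)^{1/2}+\rho\le C\Omega_1(v). \tag{A.6}
$$

*Moreover, for each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all $t>0$ and $l=1,2$,*

$$
\Omega_l(t;U)+(1-\delta)\,l\rho\le\Omega_l(t+2C_\delta v). \tag{A.7}
$$

*Proof.* By A2 and $EW_+=EW_-=E|W|/2$, there is $c_0>0$ with $\mathrm P(\pm W>c_0)\ge c_0$. Also,

$$
\mathrm P(|Y|>\tau)\le2v,\qquad\mathrm P(|Y|\ge\tau)\ge v/2.
$$

For $2v<c_0$ it follows that $\tau\ge|\mu_Y|+c_0$. Hence $|U|\le2\tau$, and $U$ and $W-U$ never have opposite signs. Since $\mu_Y$ is bounded, $EU^2\ge(\tau-|\mu_Y|)^2v/2\ge c^2\tau^2v$ for some $c\in(0,1]$.

Apply Lemma 1(ii) to $W$ with $Z=(c/2)(v/EU^2)^{1/2}U$. Since $WU\ge U^2$, this bounds $(vEU^2)^{1/2}$, and therefore $v\tau$, by $C\Omega_1(v)$. The choice $Z=\mathrm{sign}(W)\mathrm I(|Y|>\tau)$ gives $\rho\le\Omega_1(2v)$. This proves (A.6).

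A convex function vanishing at zero is superadditive on $[0,\infty)$. Also, $G_l(\theta)\ge(1-\delta)l|\theta|-C_\delta$ for some $C_\delta$. Since $|W|=|U|+|W-U|$,

$$
G_l(\lambda W)\ge G_l(\lambda U)+(1-\delta)l\lambda|W-U|-C_\delta\mathrm I(|Y|>\tau).
$$

Take expectations, add $t+2C_\delta v$, divide by $\lambda$ and minimize. □

Inequality (A.7) says that winsorization lowers the noise level by as much as its bias costs. This is why (K1) needs no regularity of the tail.

**Lemma 4.** *Assume A1–A4 and fix $K<\infty$. There are $\kappa,c,C>0$ such that, for $k\le cn$, the following holds with probability at least $1-Cpe^{-cn}$: $\nabla^2L_j\succeq\kappa\mathbf I_2$ on $[-K,K]^2$ for all $j$.*

*Proof.* Put $\mathsf X_j=(1,X_j)^T$ and $\delta=1/\{12(1+M^2)\}$. Choose a compact interval $\mathcal K\subseteq\mathcal Y$ with $\mathrm P(Y\notin\mathcal K)\le\delta$, and suppose $k\le\delta n$. By Hoeffding's inequality, with the stated probability, $P_n\mathrm I(\widetilde Y\notin\mathcal K)\le3\delta$ and $P_n\mathsf X_j\mathsf X_j^T\succeq\mathbf I_2/2$ for all $j$.

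Each $\widetilde Y_i$ lies between two observed responses, so it lies in $\mathcal Y$. Let $4\kappa>0$ be the minimum of $\mathrm q_2(y;\theta)$ over $y\in\mathcal K$ and $|\theta|\le(1+M)K$. Discarding the terms with $\widetilde Y_i\notin\mathcal K$ gives

$$
\nabla^2L_j\succeq4\kappa\{1/2-3\delta(1+M^2)\}\mathbf I_2=\kappa\mathbf I_2.\qquad\square
$$

**Lemma 5.** *Assume A1–A4, $k=o(n)$ and $\log p=o(n)$. With probability tending to one, $c\le\widehat\sigma_j^2\le M^2$ for all $j$. If $\widehat c_j=P_n\{X_j(\widetilde Y-\widehat\mu)\}$ and $0<\delta_n\to0$, then*

$$
\max_j\big|\min(T_j,\delta_n)-\min(|\widehat c_j|,\delta_n)\big|=o_{\mathrm P}(\delta_n).
$$

*Proof.* For every $K$, $P_n|\widetilde Y-Y|\le Kk/n+P_n\{|Y|\mathrm I(|Y|>K)\}$. Together with A2 and Lemma 1, this gives $\widehat\mu-\mu_Y=o_{\mathrm P}(1)$. So $\widehat\theta=F(\widehat\mu)$ lies in a fixed compact set with probability tending to one.

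Let $\ell_j(\beta)=\min_\alpha L_j(\alpha,\beta)$. We have $P_n\mathrm q_1(\widetilde Y;\widehat\theta)=0$, and $\mathrm q_1$ is strictly increasing in $\theta$. Hence the minimizing intercept $\alpha_j(\beta)$ exists, is unique, and lies within $M|\beta|$ of $\widehat\theta$. The implicit function theorem gives

$$
\ell_j'(0)=-w(\widehat\theta)\widehat c_j,\qquad\ell_j''(\beta)=\min_{|z|\le M}P_n\big[\mathrm q_2\{\widetilde Y;\alpha_j(\beta)+X_j\beta\}(X_j-z)^2\big]. \tag{A.8}
$$

By (2.1), $P_n\mathrm q_2(\widetilde Y;\widehat\theta)=w(\widehat\theta)/F'(\widehat\mu)$. Thus $\ell_j''(0)=\widehat\sigma_j^2w(\widehat\theta)/F'(\widehat\mu)$. By Lemma 4, $\min_j\ell_j''(0)\ge\kappa$ with probability tending to one. This gives the lower bound on $\widehat\sigma_j^2$, and the upper bound follows from A1.

The function $\mathrm q_2$ is affine in $y$ with continuous coefficients, and $P_n|\widetilde Y|=O_{\mathrm P}(1)$. So (A.8) gives $\ell_j''(\beta)/\ell_j''(0)=1+o_{\mathrm P}(1)$, uniformly in $j$ and $|\beta|\le C\delta_n$.

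By symmetry, suppose that $\widehat c_j\ge0$. The strictly increasing function

$$
z\mapsto\ell_j'\{zF'(\widehat\mu)/\widehat\sigma_j^2\}/w(\widehat\theta)
$$

equals $z-\widehat c_j+o_{\mathrm P}(\delta_n)$, uniformly in $j$ and $z\in[0,\delta_n]$. Its zero is $T_j$, and $T_j=\infty$ if it has none. The claim follows. □

**Proof of Theorem 1.** We use the standard reduction of a convex estimation error to a gradient bound; see [14] for its use in marginal screening. Put $x=k$ in part (ii). By Lemma 1(iv), $(x/n)^{1/2}\le Ca$, and $x/n$ is small when $c$ is small.

By (2.1) and A5, each coordinate of $\nabla L_j(\alpha_j,\beta_j)$ is a fixed constant times $P_n\{h-(\widetilde Y-\mu_Y)Z\}$. Here $h$ and $Z$ are functions of $X_j$ bounded by one, and $P(h-WZ)=0$. Hoeffding's inequality gives $|(P_n-P)h|\le Ca$ for all $2p$ coordinates, outside an event of probability $4pe^{-x}$.

For $k=0$, choose $\lambda$ with $\{x/n+EG_2(\lambda W)\}/\lambda\le4a$, and apply (A.3) with $U=W$ to each coordinate. The last term of (A.3) is common to all coordinates. It exceeds $a$ with probability at most $R_n(a)$.

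For $k\ge1$, take $U=U_{\tau^+}$. On the event in (A.4), (A.5) and (A.6) give

$$
P_n|\widetilde Y-\mu_Y-U|+E|W-U|\le Ca.
$$

Bernstein's inequality and (A.6) give $|(P_n-P)(UZ)|\le C\{(vEU^2)^{1/2}+v\tau^+\}\le Ca$, except with probability $2e^{-k}$ for each coordinate.

In both cases, $\max_j\|\nabla L_j(\alpha_j,\beta_j)\|_2\le Ca$ outside an event of the stated probability. Apply Lemma 4 with $K=B+1$, and take $c$ so small that $3Ca/\kappa\le1$. On the circle of radius $3Ca/\kappa$ about $(\alpha_j,\beta_j)$, $L_j$ exceeds its value at the center. By convexity, its minimizer exists and lies inside this circle. □

**Proof of Corollary 1.** We follow the population argument of [22, Theorem 2]. The calculation (A.8) remains valid for $P$ and $Y$, because the derivatives of the loss are affine in $Y$. The population profile has derivative $-w\{F(\mu_Y)\}\mathrm{cov}(Y,X_j)$ at zero. On $[-B,B]$, its second derivative is bounded above by A2 and away from zero by the argument of Lemma 4. Hence

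$$
c_1|\mathrm{cov}(Y,X_j)|\le|\beta_j|\le C|\mathrm{cov}(Y,X_j)|.
$$

Take $C_1$ large. Apply Theorem 1 to the $s_n$ relevant covariates for (i), and to all covariates for (ii). □

**Proof of Theorem 2.** Put $\eta=\epsilon/5$, $\omega=\Omega_1(t)$ and $t_0=(1+\log s)/n$. Let $a=M\Omega_1(t)$ in part (i), and $a=\mathcal B_n+M\Omega_2(t)$ in part (ii). Then $M\omega\le a\to0$.

*Step 1: reduction to a deterministic truncation.* We construct a family of functions $U$ of $Y$, whose size does not depend on $n$, with two properties. First, each member satisfies, with $\rho=E|W-U|$,

$$
\Omega_1(t_0;U)=o(\omega),\qquad\Omega_l(t;U)+l\rho\le\Omega_l(t)+o(\omega),\quad l=1,2. \tag{A.9}
$$

Second, with probability tending to one, some member satisfies

$$
P_n|\widetilde Y-\mu_Y-U|\le\eta\omega. \tag{A.10}
$$

Under (K2), take the single member $U=W$. Under (K1), take $U_\tau$ at $N+1$ equally spaced points from $\tau^-$ to $\tau^+$. For a large fixed $N$, (A.4)–(A.6) give (A.10) at the first grid point not below $\widehat\tau$. By (A.6),

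$$
\Omega_1(t_0;U)\le(2t_0EU^2)^{1/2}\le C(t_0/v)^{1/2}\omega=o(\omega).
$$

By (A.6), (A.7) and Lemma 1(i),

$$
\Omega_l(t;U)+l\rho\le(1+2C_\delta v/t)\Omega_l(t)+C\delta\omega.
$$

Since $v=o(t)$ and $\delta$ is arbitrary, (A.9) follows.

For each member, $|P_nU|\le|(P_n-P)U|+\rho=O_{\mathrm P}(\omega)$ by Lemma 1(iii). Hence $\widehat\mu-\mu_Y=O_{\mathrm P}(\omega)$. Also, $\max_j|P_nX_j|=o_{\mathrm P}(1)$. For the member satisfying (A.10), therefore,

$$
\max_j|\widehat c_j-P_n(X_jU)|\le\eta a+o_{\mathrm P}(a). \tag{A.11}
$$

In Steps 2–4 we fix a member $U$. The conclusions hold for all members at once, because their number is bounded. We apply Lemma 2 with $Z=X_j/M$. For any deterministic $\lambda=\lambda_n$, the last terms of (A.2) and (A.3) are $o_{\mathrm P}(\omega)$, by Lemma 1(iii), (A.9) and $t_0\ge1/n$.

*Step 2: relevant covariates.* Choose $\lambda$ attaining $\Omega_2(t_0;U)$ within a factor of two, and use (A.3) with $x=Knt_0$, $K\ge1$. Outside an event of probability $2se^{-x}\le2e^{-K}$,

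$$
\max_{j\in\mathcal M_n}|(P_n-P)(X_jU)|\le4KM\Omega_1(t_0;U)+o_{\mathrm P}(\omega).
$$

Since $K$ is arbitrary, this maximum is $o_{\mathrm P}(a)$. Also, $|P(X_jU)-\mathrm{cov}(Y,X_j)|\le M\rho$. Thus

$$
\min_{j\in\mathcal M_n}|P_n(X_jU)|\ge\mathcal A_n-M\rho-o_{\mathrm P}(a). \tag{A.12}
$$

*Step 3: the other covariates in part (ii).* Choose $\lambda$ attaining $\Omega_2(t;U)$ up to $o(\omega)$, and use (A.3) with $x=(1+\eta)nt$. Then $2pe^{-x}\to0$, and (A.9) gives

$$
\begin{aligned}
\max_{j\notin\mathcal M_n}|P_n(X_jU)|&\le\mathcal B_n+M\rho+(1+\eta)M\Omega_2(t;U)+o_{\mathrm P}(a)\\
&\le(1+\eta)a-M\rho+o_{\mathrm P}(a).
\end{aligned}
$$

In this part, put $\mathcal E=\mathcal M_n$.

*Step 4: the other covariates in part (i).* The function $\{t+EG_1(\lambda U)\}/\lambda$ has derivative $\{ED_1(\lambda U)-t\}/\lambda^2$. Here $ED_1(\lambda U)$ is continuous, nondecreasing and zero at $\lambda=0$. We may therefore choose $\lambda$ that attains $\Omega_1(t;U)$ up to $o(\omega)$ and satisfies $ED_1(\lambda U)\le t$. Then $E\tanh^2(\lambda U)\le2t$. The Cauchy–Schwarz inequality gives

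$$
\sum_j[E\{X_j\tanh(\lambda U)\}]^2\le2t\lambda_{\max}(\Sigma).
$$

So at most $2\lambda_{\max}(\Sigma)/(\eta^2t)\le d/2$ indices have $|E\{X_j\tanh(\lambda U)\}|>\eta t$.

With $x=(1+\eta)nt$, the expected number of indices violating (A.2) is at most $2pe^{-x}=o(d)$. Let $\mathcal E$ be the union of these two sets of indices. Then $\mathrm P(|\mathcal E|\le d)\to1$, and

$$
\max_{j\notin\mathcal E}|P_n(X_jU)|\le(1+2\eta)M\Omega_1(t;U)+o_{\mathrm P}(a)\le(1+2\eta)a-M\rho+o_{\mathrm P}(a).
$$

*Step 5: ranking.* Take the member satisfying (A.10). In both parts, (A.11) and Steps 2–4 give

$$
\begin{aligned}
\min_{j\in\mathcal M_n}|\widehat c_j|&\ge(1+4\eta)a-M\rho-o_{\mathrm P}(a),\\
\max_{j\notin\mathcal E}|\widehat c_j|&\le(1+3\eta)a-M\rho+o_{\mathrm P}(a).
\end{aligned}
$$

Apply Lemma 5 with $\delta_n=2a$. With probability tending to one, every relevant $T_j$ exceeds every $T_j$ with $j\notin\mathcal E$. This proves (i) and (ii).

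For a canonical link, $\pi_i=1/n$, so $\max_j|\widehat\sigma_j^2-1|=o_{\mathrm P}(1)$. The same separation then holds for $|\widehat\beta_j|$.

For a general link, suppose that $\mathcal A_n\ge Ka$ with $K>3$. By (A.12) and Lemma 5 with $\delta_n=Ka$, with probability tending to one, $T_j\ge(K-3)a$ on $\mathcal M_n$ and $T_j\le2a$ off $\mathcal E$. Since $c\le\widehat\sigma_j^2\le M^2$, any $K>3+2M^2/c$ proves (iii). □

**Proof of Theorem 3.** We treat parts (i) and (ii) together, with $l=1$ and $l=2$ respectively. Set $b_n=0$ when $l=1$.

*Step 1: the tilt.* Let $t'=(1-\epsilon/4)t$. For large $n$, choose $\lambda>0$ with $ED_l(\lambda W)=t'$. Then $\lambda\to0$. Since $EW^2=\infty$, Fatou's lemma gives $t'/\lambda^2\to\infty$. Hence

$$
\lambda^2=o(t),\qquad\lambda=o\{\Omega_1(t)\}. \tag{A.13}
$$

Fix $\theta_0>0$ with $G_l'(\theta_0)\ge(1-\epsilon/4)l$, and let $\vartheta$ be $\lambda W$ truncated to $[-\theta_0,\theta_0]$. By the choice of $\lambda$,

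$$
E\{WG_l'(\lambda W)\}=\{t'+EG_l(\lambda W)\}/\lambda\ge\Omega_l(t').
$$

Therefore

$$
E\{WG_l'(\vartheta)\}\ge(1-\epsilon/4)\Omega_l(t')\ge(1-\epsilon/2)\Omega_l(t). \tag{A.14}
$$

Consider a sign $\xi$ with mean $u_l(\theta)$. By (A.1), $e^{\theta\xi-g_l(\theta)}$ is a probability density with respect to its distribution. Direct calculation shows that the tilted mean is $u_l(\theta)+G_l'(\theta)$. Under the tilted distribution, the log-density therefore has mean $D_l(\theta)$.

*Step 2: the covariates.* Fix $K$ so large that $M^2\mathrm P(|W|>K)<1$ and $W$ is non-degenerate on $\{|W|\le K\}$. Let $\mathcal R_1=\{|W|>K\}$. Split its complement into $\mathcal R_2$ and $\mathcal R_3$ by an independent fair coin. Let $V=M$ on $\mathcal R_1$, and elsewhere let $V$ be the constant in $(0,1)$ that makes $EV^2=1$.

Define $f_0$ and $f_1$ as follows.

| | on $\mathcal R_1$ | on $\mathcal R_2$ | on $\mathcal R_3$ |
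|---|---|---|---|
| $f_0$ | $u_l(\vartheta)$ | $e_0+e_1W$ | $0$ |
| $f_1-f_0$ | $G_l'(\vartheta)$ | $e_2$ | $\lambda W$ |

The constants $e_0,e_1,e_2$ are determined by

$$
E(Vf_0)=0,\qquad E(Vf_0W)=b_n,\qquad E(Vf_1)=0.
$$

The first two equations form a linear system with a fixed nonsingular matrix. Its right side tends to zero by dominated convergence, so $e_0,e_1\to0$. When $l=1$, the solution gives $f_0\equiv0$. Since $|G_l'(\vartheta)|\le2\lambda|W|$, we have $e_2=O(\lambda)$. Thus $|f_0|,|f_1|<1$ for large $n$, and both tend to zero uniformly off $\mathcal R_1$.

For $1\le J\le p-1$, define $\mathrm P_J$ as follows. Given $Y$ and the coin, let $\xi_1,\dots,\xi_p$ be independent signs. The conditional mean of $\xi_J$ is $f_1$, and that of every other $\xi_j$, $j<p$, is $f_0$. Put $X_j=V\xi_j$ for $j<p$. Define $\mathrm P_0$ in the same way, with $f_0$ for every $j<p$.

For $l=1$, let $X_p=V\xi_p$ with $\xi_p$ conditionally symmetric.

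For $l=2$, the last covariate serves to make the others irrelevant. Let $S=W$ off $\mathcal R_3$, and let $S$ equal an extra symbol $*$ on $\mathcal R_3$. Take a Borel injection from $\mathbb R\cup\{*\}$ into $[1,M]$, and rescale it to a map $\varphi$ with $E\varphi(S)^2=1$. Then $1/M\le\varphi\le M$. Put $X_p=\varphi(S)\xi_p$, where $\xi_p$ has conditional mean $(e_3+e_4W)\mathrm I(\mathcal R_2)/\varphi(S)$. As above, there are $e_3,e_4\to0$ for which $EX_p=0$ and $E(X_pW)=b_n+M\Omega_2(t)$.

*Step 3: $\mathrm P_J$ belongs to $\mathcal P$.* Condition A1 holds by construction, and $\mathrm{cov}(Y,X_j)=b_n$ for $j\ne J,p$. By (A.13) and (A.14), for large $n$,

$$
\mathrm{cov}(Y,X_J)=b_n+ME\{WG_l'(\vartheta)\}+O(\lambda)\ge b_n+(1-\epsilon)M\Omega_l(t).
$$

For $l=1$, all signs except $\xi_J$ are symmetric and independent of everything else. Hence $\Sigma=\mathbf I$, $\mathrm{cov}(Y,X_p)=0$, and $m(\boldsymbol X)=E(Y\mid X_J)$. If $m(\boldsymbol X)$ were a function of the other covariates, it would equal $E(Y\mid V)$. That would give $\mathrm{cov}(Y,X_J)=O(E|f_1|)=O(\lambda)$, contrary to (A.13). So $\mathcal M_n=\{J\}$.

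For $l=2$, $|X_p|$ determines $S$. In turn, $S$ determines $V$ and the conditional means of all signs except $\xi_J$. Thus $m(\boldsymbol X)=E(Y\mid S,\xi_J)$ is a function of $(X_J,X_p)$. Both covariates are needed:

- Off $\mathcal R_3$ we have $m(\boldsymbol X)=Y$, which is unbounded, whereas $(X_j)_{j<p}$ takes finitely many values.
- On $\mathcal R_3$, $(X_j)_{j\ne J}$ is independent of $(W,\xi_J)$. There $m(\boldsymbol X)$ varies with $\xi_J$, because $\mathrm{cov}(W,\xi_J\mid\mathcal R_3)=\lambda\,\mathrm{var}(W\mid\mathcal R_3)>0$.

So $\mathcal M_n=\{J,p\}$.

*Step 4: change of measure.* This step is the classical strong converse argument ([21]). Reveal the coins to the procedure, which can only help it. For one observation, the log-likelihood ratio of $\mathrm P_J$ to $\mathrm P_0$ is

$$
\Lambda=\log\frac{1+\xi_Jf_1}{1+\xi_Jf_0}.
$$

On $\mathcal R_1$, $\Lambda=\vartheta\xi_J-g_l(\vartheta)$. Its conditional mean under $\mathrm P_J$ is $D_l(\vartheta)\le D_l(\lambda W)$. Since $|\vartheta|\le\theta_0$, we also have $\Lambda^2\le4\vartheta^2\le CD_l(\vartheta)$. Off $\mathcal R_1$, $|\Lambda|=O(\lambda)$, and its conditional mean is at most $(f_1-f_0)^2/(1-f_0^2)=O(\lambda^2)$. By (A.13),

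$$
E_J\Lambda\le t'+o(t),\qquad E_J\Lambda^2=O(t). \tag{A.15}
$$

Let $z=(1-\epsilon/8)nt$. Chebyshev's inequality gives $\mathrm P_J(\sum_i\Lambda_i>z)=O\{1/(nt)\}$, uniformly in $J$. Hence every $\widehat S$ with $|\widehat S|\le d$ satisfies

$$
\frac1{p-1}\sum_{J<p}\mathrm P_J(J\in\widehat S)\le\frac{e^z}{p-1}\sum_{J<p}\mathrm P_0(J\in\widehat S)+o(1)\le\frac{e^zd}{p-1}+o(1)\to0.
$$

This proves (i) and (ii).

For (iii), let $\sigma^2=\mathrm{var}(Y)$. Standardizing a truncation of $W$ gives a bounded function $\phi$ of $W$ with $E\phi=0$, $E\phi^2=1$ and $E(\phi W)\ge(1-\epsilon/4)\sigma$. Take $X_j=\xi_j$ for all $j$, with $f_0=0$ and $f_1=(2t')^{1/2}\phi$. Then $\Sigma=\mathbf I$, $\mathcal M_n=\{J\}$, $\mathcal B_n=0$, and

$$
\mathcal A_n\ge(1-\epsilon)\sigma(2t)^{1/2}\ge(1-\epsilon)\Omega_2(t).
$$

A Taylor expansion gives (A.15), and the rest of Step 4 applies. □

**Proof of Corollary 2.** We have $\mathrm P(|W|>y)\sim c_Yy^{-r}$, and $\mathrm P(|W|>y)\le Cy^{-r}$ for all $y>0$. Since $G_l'(\theta)\le2\min(\theta,1)$, dominated convergence gives, as $\lambda\to0$,

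$$
EG_l(\lambda W)=\int_0^\infty G_l'(\theta)\mathrm P(|W|>\theta/\lambda)\,d\theta\sim c_Y\Gamma_l\lambda^r,\qquad\Gamma_l=\int_0^\infty G_l'(\theta)\theta^{-r}d\theta.
$$

The ratio $EG_l(\lambda W)/\lambda$ is positive and nondecreasing, while $\Omega_l(t)\to0$. So only small $\lambda$ matter in (2.2). Minimizing $t/\lambda+c_Y\Gamma_l\lambda^{r-1}$ gives the stated asymptotic form.

It remains to evaluate $\Gamma_l$. Put $H(\theta)=\coth\theta-1/\theta$. We use the partial fraction expansions

$$
\tanh\theta=\sum_{i\ge1}\frac{2\theta}{\theta^2+(i-\frac12)^2\pi^2},\qquad H(\theta)=\sum_{i\ge1}\frac{2\theta}{\theta^2+i^2\pi^2},
$$

and the integral $\int_0^\infty2\theta^{1-r}(\theta^2+b^2)^{-1}d\theta=\pi b^{-r}/\sin(\pi r/2)$.

Since $G_1'=\tanh$ and $\sum_i(i-\frac12)^{-r}=(2^r-1)\zeta(r)$, termwise integration gives $\Gamma_1$. Since $G_2'=H+(\theta H)'$, integration by parts gives $\Gamma_2=(r+1)\int_0^\infty H(\theta)\theta^{-r}d\theta$. Termwise integration then gives the stated value. □

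## References

[1] Brègman, L. M. (1967). The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *U.S.S.R. Comput. Math. and Math. Phys.*, **7**, 200–217.

[2] Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory*, **59**, 7711–7717.

[3] Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.*, **46**, 1837–1875.

[4] Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.

[5] Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

[6] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, **44**, 2695–2725.

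[7] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B*, **70**, 849–911.

[8] Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.*, **38**, 3567–3604.

[9] Gao, Z. and Stoev, S. (2018). Fundamental limits of exact support recovery in high dimensions. arXiv:1811.05124.

[10] Ghosh, A., Ponzi, E., Sandanger, T. and Thoresen, M. (2020). Robust sure independence screening for non-polynomial dimensional generalized linear models. arXiv:2005.12068.

[11] Han, X. (2019). Nonparametric screening under conditional strictly convex loss for ultrahigh dimensional sparse data. *Ann. Statist.*, **47**, 1995–2022.

[12] Hill, J. B. (2026). Heterogeneous Fréchet approximations and wild bootstrap for sums of high-dimensional physical dependent heavy tailed random variables. arXiv:2612.03987.

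[13] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

[14] Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

[15] Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. *Ann. Statist.*, **40**, 1846–1877.

[16] Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, **49**, 393–410.

[17] Mendelson, S. (2016). Upper bounds on product and multiplier empirical processes. *Stochastic Process. Appl.*, **126**, 3652–3680.

[18] Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*, **109**, 517–522.

[19] Specht, W. (1960). Zur Theorie der elementaren Mittel. *Math. Z.*, **74**, 91–98.

[20] Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.*, **115**, 254–265.

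[21] Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.*, **1**, 591–606.

[22] Zhang, C. M., Guo, X. and Chai, Y. (2016). Screening-based Bregman divergence estimation with NP-dimensionality. *Electron. J. Stat.*, **10**, 2039–2065.

[23] Zhang, C. M., Jiang, Y. and Shang, Z. (2009). New aspects of Bregman divergence in regression and classification with parametric and nonparametric estimation. *Canad. J. Statist.*, **37**, 119–139.
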